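# A short proof of the Huong–Yao–Yen theorem on Geoffrion's proper efficiency in linear fractional vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huong, Yao and Yen (J Glob Optim, 2020) studied linear fractional vector optimization problems with polyhedral, possibly unbounded, constraint sets. They proved that an efficient solution is properly efficient in Geoffrion's sense if it satisfies two regularity conditions (for two criteria) or three (for more criteria). We give a short proof that treats any number $m\ge 2$ of criteria at once and needs only the first two conditions. It bounds the gain-to-loss ratios by checking linear inequalities on the generators of finitely many polyhedra. The only outside result used is the Minkowski–Weyl theorem. In particular, Choo's theorem for bounded constraint sets, on which the original proof depends, comes out as a special case. The same argument gives a weaker sufficient condition, stated in terms of the problem data alone, for every efficient solution to be properly efficient.

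**Keywords** Linear fractional vector optimization · Geoffrion's properly efficient solution · Gain-to-loss ratio · Recession cone · Regularity condition · Minkowski–Weyl theorem

**Mathematics Subject Classification** 90C29 · 90C32

## 1 Introduction

A linear fractional vector optimization problem (LFVOP) asks for the simultaneous minimization of several ratios of affine functions over a polyhedral convex set. Criteria of this kind are common in financial and managerial planning [13].

Geoffrion [6] called an efficient solution *properly efficient* if every gain in one criterion is at most a fixed multiple of the loss in some other criterion. Isermann [11] proved that all efficient solutions of a linear problem have this property, and Ţigan [14] applied that result to fractional criteria. Choo [4] proved the same conclusion for every LFVOP with a bounded constraint set. Chew and Choo [3] extended it to pseudolinear criteria under a boundedness assumption, and showed that it can fail for an LFVOP with an unbounded constraint set.

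For unbounded constraint sets, Huong, Yao and Yen [8, Theorems 3.1 and 3.2] found sufficient conditions in terms of the recession cone. They impose two regularity conditions for two criteria, and three conditions for more criteria. Their proof starts from a sequence along which a gain-to-loss ratio tends to infinity. Bounded sequences are handled by Choo's arguments. An unbounded sequence yields a direction of recession, for which twelve combinations of signs are excluded.

Other sufficient conditions have been derived from Choo's arguments [9] and from Benson's characterization [1] of proper efficiency [7]. (Our description of [7, 9] follows [10].) The later result closest to ours is that of Huong and Yen [10, Theorem 3 and Corollary 1]. Its proof combines Benson's characterization, Choo's theorem and a case analysis of limits.

We prove both theorems of [8] by one direct argument, without the third regularity condition. To each feasible point that improves criterion $i$ we assign the criterion $j$ whose loss is largest after clearing denominators. The points assigned to a pair $(i,j)$ lie in one polyhedron, on which the gain-to-loss ratio is a product of two ratios of affine functions. Both can be bounded by looking at the generators of that polyhedron. No sequences, multipliers or earlier theorems on proper efficiency are needed.

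Several ingredients are classical. Clearing denominators at a reference value is the device of Dinkelbach [5]. The factorization of the gain-to-loss ratio underlies [3] and appears in the proof in [8]. Estimating a ratio of affine functions through finitely many points and directions is standard in linear fractional programming (cf. [2]). Our contribution is the choice of polyhedra, which lets this one estimate replace both Choo's theorem and the analysis at infinity.

Section 2 fixes the notation and Section 3 contains the proof. Section 4 records what else the proof gives and examines the regularity conditions through examples. Section 5 concludes.

## 2 Preliminaries

Let $m\ge2$, $I=\{1,\dots,m\}$, and let $K=\{x\in\mathbb R^n: Cx\le d\}$ be a nonempty polyhedral convex set. For $k\in I$, let
$$
f_k(x)=\frac{a_k^Tx+\alpha_k}{q_k(x)},\qquad q_k(x)=b_k^Tx+\beta_k ,
$$
where $a_k,b_k\in\mathbb R^n$ and $\alpha_k,\beta_k\in\mathbb R$. As in [8], we assume throughout that $q_k>0$ on $K$ for all $k\in I$. With $f=(f_1,\dots,f_m)$, the problem is
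$$
\text{(VP)}\qquad \text{Minimize } f(x)\ \text{ subject to } x\in K .
$$

**Definition 2.1** A point $\bar x\in K$ is *efficient* if no $x\in K$ satisfies $f(x)\le f(\bar x)$ componentwise and $f(x)\ne f(\bar x)$. The set of efficient points is denoted by $E$.

**Definition 2.2** (See [6]) A point $\bar x\in E$ is *properly efficient* if some $M>0$ has the following property. For all $x\in K$ and $i\in I$ with $f_i(x)<f_i(\bar x)$, there is $j\in I$ with $f_j(x)>f_j(\bar x)$ and
$$
A_{i,j}(\bar x,x):=\frac{f_i(\bar x)-f_i(x)}{f_j(x)-f_j(\bar x)}\le M .
$$
The set of properly efficient points is denoted by $E^{Ge}$.

The *recession cone* of $K$ is $0^+K=\{v\in\mathbb R^n: Cv\le0\}$. If $K$ contains a ray $\{x+tv:t\ge0\}$, then clearly $v\in0^+K$.

We use one result without proof.

**Theorem 2.3** (Minkowski–Weyl; see [12, Theorem 19.1]) *For every nonempty polyhedral convex set $P\subset\mathbb R^n$ there are finite sets $U\subset P$ and $V\subset\mathbb R^n\setminus\{0\}$ such that $P$ consists exactly of the points*
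$$
x=\sum_{u\in U}\lambda_u u+\sum_{v\in V}\mu_v v,\qquad \lambda_u\ge0,\quad \mu_v\ge0,\quad \sum_{u\in U}\lambda_u=1. \tag{2.1}
$$

The set $V$ may be empty, and $P$ may contain lines. By (2.1), $x+tv\in P$ whenever $x\in P$, $v\in V$ and $t\ge0$.

## 3 Sufficient conditions for proper efficiency

The three regularity conditions of [8] at a point $\bar x\in K$, numbered (3.1), (3.2) and (3.10) there, can be stated as follows. Each is required for every $v\in(0^+K)\setminus\{0\}$.

* **(R1)** At most one of the numbers $\langle\nabla f_k(\bar x),v\rangle$, $k\in I$, is zero.
* **(R2)** If $i,j\in I$ and $\langle\nabla f_i(\bar x),v\rangle\le0<\langle\nabla f_j(\bar x),v\rangle$, then $b_i^Tv\ne0$.
* **(R3)** The numbers $\langle\nabla f_k(\bar x),v\rangle$, $k\in I$, do not take all three signs $-,0,+$.

Theorem 3.1 of [8] states that $\bar x\in E$ is properly efficient if $m=2$ and (R1), (R2) hold. Theorem 3.2 of [8] gives the same conclusion if $m\ge3$ and (R1)–(R3) hold. Both are contained in the next statement.

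**Theorem 3.1** *Let $m\ge2$ and $\bar x\in E$. If* (R1) *and* (R2) *hold at $\bar x$, then $\bar x\in E^{Ge}$.*

*Proof* For $k\in I$, define the affine function $g_k(x)=a_k^Tx+\alpha_k-f_k(\bar x)q_k(x)$, and put $g=(g_1,\dots,g_m)$. Then $g(\bar x)=0$, and for $x\in K$ and $v\in\mathbb R^n$,
$$
f_k(x)-f_k(\bar x)=\frac{g_k(x)}{q_k(x)},\qquad g_k(\bar x+v)=q_k(\bar x)\langle\nabla f_k(\bar x),v\rangle. \tag{3.1}
$$
Since $q_k>0$ on $K$, the efficiency of $\bar x$ means that
$$
\text{for each }x\in K,\quad\text{either}\quad \max_{k\in I}g_k(x)>0\quad\text{or}\quad g(x)=0. \tag{3.2}
$$

*Step 1: Reduction to two linear inequalities.* For $i\ne j$, consider the polyhedron
$$
P_{ij}=\{x\in K:\ g_i(x)\le0,\ \ g_k(x)\le g_j(x)\text{ for all }k\in I\},
$$
which contains $\bar x$. Suppose that $x\in K$ and $f_i(x)<f_i(\bar x)$, and choose $j$ so that $g_j(x)$ is largest. By (3.1) and (3.2), $g_i(x)<0<g_j(x)$. Hence $x\in P_{ij}$, $f_j(x)>f_j(\bar x)$, and
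$$
A_{i,j}(\bar x,x)=\frac{-g_i(x)}{g_j(x)}\cdot\frac{q_j(x)}{q_i(x)} .
$$
It therefore suffices to find, for each pair $i\ne j$, a constant $L=L_{ij}>0$ such that
$$
-g_i\le Lg_j\quad\text{and}\quad q_j\le Lq_i\qquad\text{on }P_{ij}, \tag{3.3}
$$
for then $M=\max_{i\neq j}L_{ij}^2$ satisfies Definition 2.2. Fix $i\ne j$, and let $U,V$ be given by Theorem 2.3 for $P_{ij}$.

*Step 2: We have $b_i^Tv>0$ for every $v\in V$.* The ray $\{\bar x+tv:t\ge0\}$ lies in $P_{ij}\subset K$. So $v\in(0^+K)\setminus\{0\}$, and $b_i^Tv\ge0$ because $q_i$ is positive on this ray. By (R1) and (3.1), $g(\bar x+v)\ne0$. As $\bar x+v\in P_{ij}$, (3.2) gives $g_i(\bar x+v)\le0<g_j(\bar x+v)$. Now (3.1) and (R2) yield $b_i^Tv\ne0$.

*Step 3: Checking the generators.* Choose $L>0$ so large that
$$
\begin{aligned}
-g_i(w)&\le L\,g_j(w) &&\text{for } w\in U\cup(\bar x+V),\\
q_j(u)&\le L\,q_i(u) &&\text{for } u\in U,\\
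b_j^Tv&\le L\,b_i^Tv &&\text{for } v\in V.
\end{aligned}\tag{3.4}
$$
This is possible because there are finitely many inequalities, and each either has a positive coefficient of $L$ or reads $0\le0$. For the first line this follows from (3.2), since $w\in P_{ij}$. For the second it follows from $q_i>0$ on $K$, and for the third from Step 2.

Write any $x\in P_{ij}$ in the form (2.1). Since $g_k$ and $q_k$ are affine and $g_k(\bar x)=0$,
$$
g_k(x)=\sum_{u\in U}\lambda_u\,g_k(u)+\sum_{v\in V}\mu_v\,g_k(\bar x+v),\qquad
q_k(x)=\sum_{u\in U}\lambda_u\,q_k(u)+\sum_{v\in V}\mu_v\,b_k^Tv .
$$
Adding the inequalities (3.4) with the nonnegative weights $\lambda_u,\mu_v$ gives (3.3). $\square$

## 4 Further analysis

### 4.1 A condition on the data alone

The regularity conditions served only to make the last line of (3.4) solvable. A weaker assumption does this as well.

**Theorem 4.1** *Suppose that, for all $v\in0^+K$ and $i,j\in I$,*
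$$
b_i^Tv=0\ \text{ and }\ a_i^Tv\le0\quad\Longrightarrow\quad b_j^Tv=0. \tag{4.1}
$$
*Then $E^{Ge}=E$.*

*Proof* Let $\bar x\in E$. Follow the proof of Theorem 3.1, replacing Step 2 by the following observation. For $v\in V$ we have $v\in 0^+K$ and $b_i^Tv\ge0$, as before. If $b_i^Tv=0$, then $a_i^Tv=g_i(\bar x+v)\le0$, so $b_j^Tv=0$ by (4.1). Hence each inequality in the last line of (3.4) either has a positive coefficient of $L$ or reads $0\le0$, and Step 3 applies. $\square$

**Corollary 4.2** *The equality $E^{Ge}=E$ holds in each of the following cases:*

1. *$K$ is bounded;*
2. *$b_1=\dots=b_m$;*
3. *no $v\in(0^+K)\setminus\{0\}$ and $i\in I$ satisfy both $b_i^Tv=0$ and $a_i^Tv\le0$;*
4. (R1) *and* (R2) *hold at some point of $E$.*

*Proof* In cases 1–3, condition (4.1) is immediate. We show that case 4 is contained in case 3. Let (R1) and (R2) hold at $\bar x\in E$, and define $g$ as in Section 3. Suppose that $v\in(0^+K)\setminus\{0\}$, $b_i^Tv=0$ and $a_i^Tv\le0$. Then $g_i(\bar x+v)=a_i^Tv\le0$, so (3.1) and (R2) force $g_k(\bar x+v)\le0$ for all $k$. By (3.2), $g(\bar x+v)=0$, which contradicts (R1). $\square$

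Case 1 is Choo's theorem [4]. Case 2 includes Isermann's theorem [11] and the result on equal denominators in [8, Proposition 4.2].

**Remark 4.3** Huong and Yen [10, Corollary 1] proved that $\bar x\in E$ is properly efficient under two assumptions. The first is that of case 3. The second is that no $v\in(0^+K)\setminus\{0\}$ is orthogonal to all the gradients $\nabla f_k(\bar x)$. Corollary 4.2 shows that the second assumption can be omitted.

In [10], that corollary and [8, Theorem 3.2] are described as incomparable. However, the argument for case 4 shows that, at an efficient point, (R1) and (R2) imply both assumptions. So the redundancy of (R3) can also be deduced from [10], by a route that relies on the theorems of Benson and Choo.

### 4.2 The role of the regularity conditions

The first example shows that omitting (R3) gives a strictly stronger theorem.

**Example 4.4** Let $K=[0,\infty)\times[0,1]$, $\bar x=0$, and
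$$
f_1(x)=\frac{-x_1}{x_1+1},\qquad f_2(x)=\frac{x_2}{x_1+2},\qquad f_3(x)=x_1 .
$$
For $x\in K$, the inequality $f(x)\le f(\bar x)=0$ forces $x=0$, so $\bar x\in E$. The cone $0^+K$ is generated by $v=(1,0)$, and the numbers $\langle\nabla f_k(\bar x),v\rangle$ are $-1,0,1$. Thus (R1) holds and (R3) fails. Since $b_1^Tv=b_2^Tv=1$, (R2) holds. Theorem 3.1 gives $\bar x\in E^{Ge}$, whereas [8, Theorem 3.2] does not apply.

Neither (R1) nor (R2) can simply be deleted from Theorem 3.1. The next two examples, which are variants of [8, Example 2.6], show this.

**Example 4.5** Let $K=[0,\infty)\times[0,1]$, $\bar x=0$, $\theta\ge0$, and
$$
f_1(x)=\frac{-x_2}{\theta x_1+1},\qquad f_2(x)=\frac{x_2}{x_1+1}.
$$
Then $\bar x\in E$. Both gradients at $\bar x$ are orthogonal to $0^+K$, so (R2) holds and (R1) fails. For $x_2>0$,
$$
A_{1,2}(\bar x,x)=\frac{x_1+1}{\theta x_1+1}.
$$
If $\theta=0$, this ratio is unbounded and $\bar x\notin E^{Ge}$. If $\theta>0$, then (4.1) holds and $E^{Ge}=E$, although neither Theorem 3.1 nor [10, Corollary 1] applies at $\bar x$.

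**Example 4.6** Let $K=[0,\infty)$, $\bar x=0$, $f_1(x)=-x$ and $f_2(x)=x/(x+1)$. Then $\bar x\in E$ and (R1) holds, while (R2) fails. Since $A_{1,2}(\bar x,x)=x+1$ for $x>0$, we have $\bar x\notin E^{Ge}$.

## 5 Concluding remarks and an open question

The proof of Theorem 3.1 separates two effects. The factor $-g_i/g_j$ of the gain-to-loss ratio is bounded by efficiency and polyhedrality alone. The regularity conditions are needed only for the factor $q_j/q_i$. The proof also provides a value of Geoffrion's constant: once generators of the polyhedra $P_{ij}$ are known, $M$ can be read off from (3.4).

Condition (4.1) is not necessary for $E^{Ge}=E$. For $K=[0,\infty)$ and $f(x)=\big(-x,\ x,\ x/(x+1)\big)$, every feasible point is properly efficient with $M=1$, yet (4.1) fails for $i=1$, $j=3$, $v=1$. So we do not settle question (Q1) of [8], which asks for a characterization of the equality $E^{Ge}=E$. Our argument suggests the following version of it.

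*Can proper efficiency of a given point be characterized by sign conditions on the generators of a suitable polyhedral subdivision of $K$?*

## References

1. Benson, H.P.: An improved definition of proper efficiency for vector maximization with respect to cones. J. Math. Anal. Appl. **71**, 232–241 (1979)
2. Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Q. **9**, 181–186 (1962)
3. Chew, K.L., Choo, E.U.: Pseudolinearity and efficiency. Math. Program. **28**, 226–239 (1984)
4. Choo, E.U.: Proper efficiency and the linear fractional vector maximum problem. Oper. Res. **32**, 216–220 (1984)
5. Dinkelbach, W.: On nonlinear fractional programming. Manag. Sci. **13**, 492–498 (1967)
6. Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. **22**, 618–630 (1968)
7. Huong, N.T.T., Wen, C.-F., Yao, J.-C., Yen, N.D.: Proper efficiency in linear fractional vector optimization via Benson's characterization. Optimization **72** (2023)
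8. Huong, N.T.T., Yao, J.-C., Yen, N.D.: Geoffrion's proper efficiency in linear fractional vector optimization with unbounded constraint sets. J. Glob. Optim. (2020). https://doi.org/10.1007/s10898-020-00927-7
9. Huong, N.T.T., Yao, J.-C., Yen, N.D.: New results on proper efficiency for a class of vector optimization problems. Appl. Anal. (2020). https://doi.org/10.1080/00036811.2020.1712373
10. Huong, N.T.T., Yen, N.D.: Improperly efficient solutions in a class of vector optimization problems. arXiv:2008.00491 (2020). Statement numbers refer to the arXiv version.
11. Isermann, H.: Proper efficiency and the linear vector maximum problem. Oper. Res. **22**, 189–191 (1974)
12. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
13. Steuer, R.E.: Multiple Criteria Optimization: Theory, Computation and Application. Wiley, New York (1986)
14. Ţigan, Ş.: Sur le problème de la programmation vectorielle fractionnaire. Anal. Numér. Théor. Approx. **4**, 99–103 (1975)
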